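# A Complete Polynomial-Time Approximator for Well-Defined Guarded Hybrid MKNF Programs over Horn Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation fixpoint theory (AFT) provides operators that compute the well-founded model of some hybrid MKNF knowledge bases. A consistent knowledge base may have no such model, however, and the known polynomial operators can miss it when it exists. In this paper, we determine how far the method reaches for *guarded programs*. These consist of a Horn ontology and nondisjunctive rules, without constants or equality, in which the variables of each head and of each negated atom occur together in a positive body atom. Call a program *well-defined* if, on every finite database, it has a well-founded MKNF model whenever it has a three-valued one. We construct an approximator of polynomial data complexity that is complete for every well-defined guarded program: its least stable fixpoint is the well-founded MKNF model if there is a model, and is inconsistent otherwise. We also show that well-definedness of guarded programs is decidable. For connected guarded programs, this gives a decidable dichotomy under the three-valued semantics. Either the program is well-defined and every union of conjunctive queries has polynomial data complexity, or some such query is coNP-complete. Unless P = UP, well-definedness no longer implies tractability once a single transitivity axiom is allowed.

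**Keywords:** Approximation Fixpoint Theory, Hybrid MKNF Knowledge Bases, Well-Founded Semantics, Guarded Negation, Data Complexity

## 1 Introduction

AFT describes the semantics of a nonmonotonic language by the stable fixpoints of an *approximator*, an operator on pairs of interpretations (Denecker et al. 2004). The least stable fixpoint lies below all others and is found by iteration. For normal logic programs it is the well-founded model, so one construction shows both that a least three-valued stable model exists and that it is tractable.

The two properties come apart for hybrid MKNF knowledge bases, which combine rules with an ontology (Motik and Rosati 2010). Knorr et al. (2011) defined the well-founded MKNF model as the least three-valued MKNF model and proposed an alternating fixpoint construction for it. Liu and You (2017) showed that a knowledge base may have three-valued models but no least one. They also showed that deciding whether there is a least one is intractable, even for polynomial ontologies.

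Liu and You (2022) recast the alternating fixpoint construction as an approximator, in a version of AFT that admits inconsistent pairs. They asked whether the well-founded MKNF model can be computed iteratively for more knowledge bases, and enlarged the class by building a step of unit propagation into the approximator. Killen and You (2023) enlarged it again by letting stable revision use atoms already known to be false, as the propagators of Ji et al. (2017) do. The recent procedure of Sheela et al. (2026) applies such propagation and falls back on guess-and-check when it fails.

Where does this sequence of improvements end? No polynomial approximator that preserves the models can be expected to handle every knowledge base, since it would decide whether a well-founded MKNF model exists. In applications, however, a fixed ontology and rule set, which we call a *program*, is applied to changing data. The least one can ask of a program is that its semantics be defined: on each database where it has a three-valued model, it should have a least one. We call such a program *well-defined*. This condition does not mention any algorithm.

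Our main result is that, for guarded programs, this condition already implies tractability. A guarded program has a Horn ontology and nondisjunctive rules, and the variables of each head and of each negated atom occur together in a positive body atom. Positive bodies may be arbitrary conjunctions, and recursion through negation is unrestricted. Ontologies in $\text{DL-Lite}_{\mathcal R}$ and $\mathcal{ELHI}_\bot$ can be rewritten into this form. We prove the following, where complexity always means data complexity.

- There is a polynomial approximator, at least as precise as that of Liu and You (2022), which decides consistency and computes the well-founded MKNF model for every well-defined guarded program (Theorem 4). No approximator, at any cost, can do so for a larger class of guarded programs.
- It is decidable whether a guarded program is well-defined (Theorem 5).
- For a connected guarded program, all unions of conjunctive queries are polynomial if the program is well-defined, and one of them is coNP-complete otherwise (Theorem 6).
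- With a single unguarded transitivity axiom, well-defined programs can encode every problem in UP (Theorem 7).

The approximator tests whether an atom can be possibly true by assuming so and propagating the assumption locally. Success of such a test normally says little about the given database. We show that all successful tests can be realized together by actual models over a *different* finite database. Well-definedness supplies a least model there, and the lattice structure of stable fixpoints lets us bring a model back to the original database.

The paper is organized as follows. Section 2 recalls AFT and two results on guarded logics. Section 3 reviews hybrid MKNF knowledge bases and introduces guarded programs. Section 4 defines the approximator, and Section 5 proves it complete. Section 6 treats decidability, the dichotomy, and the need for guards. Section 7 discusses related work and open questions.

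## 2 Preliminaries

### 2.1 Approximation fixpoint theory

We use AFT as generalized by Liu and You (2022), on the lattice of subsets of a finite set $\Sigma$. A pair $(T,P)$ of subsets is *consistent* if $T\subseteq P$ and *exact* if $T=P$. The *precision order* is defined by $(T,P)\le_p(T',P')$ iff $T\subseteq T'$ and $P'\subseteq P$.

An *approximator* is a $\le_p$-monotone operator $A$ on all pairs such that $A(I,I)$ is exact whenever it is consistent. Its *stable revision operator* is
$$St_A(T,P)=\big(\mathit{lfp}(A(\cdot,P)_1),\ \mathit{lfp}(A(T,\cdot)_2)\big),$$
where both least fixpoints are taken in $2^\Sigma$. The fixpoints of $St_A$ are the *stable fixpoints* of $A$. Since $St_A$ is $\le_p$-monotone, there is a least one, possibly inconsistent. It is reached from $(\emptyset,\Sigma)$ with $O(|\Sigma|^2)$ evaluations of $A$.

### 2.2 Guarded logics

By a *UCQ* we mean a finite disjunction of existentially closed conjunctions of atoms without constants. The *guarded fragment* of first-order logic allows quantifiers only in the forms $\forall\bar x(\alpha\to\varphi)$ and $\exists\bar x(\alpha\wedge\varphi)$, where the atom $\alpha$ contains all free variables of $\varphi$.

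**Theorem 1** (Bárány et al. 2014, Theorem 1.2). *Let $\varphi$ be a sentence of the guarded fragment and $q$ a UCQ. If $\varphi\wedge\neg q$ has a model, then it has a finite model.*

*Guarded negation fixpoint logic* (GNFP) is built from atoms and equalities by $\wedge$, $\vee$, $\exists$, least fixpoints of positive formulas, and negations $\alpha\wedge\neg\varphi$ in which the atom $\alpha$ contains the free variables of $\varphi$. Fixpoints have no first-order parameters and range over tuples covered by an atom. Fixpoint variables may not serve as guards.

**Theorem 2** (Bárány et al. 2015). *It is decidable whether a GNFP sentence has a finite model.*

## 3 Hybrid MKNF Knowledge Bases

### 3.1 Three-valued MKNF models

A ground hybrid MKNF knowledge base $\mathcal K=(\mathcal O,\mathcal P)$ consists of an ontology $\mathcal O$ and a finite set $\mathcal P$ of ground rules
$$\mathbf K a\leftarrow \mathbf K b_1,\dots,\mathbf K b_m,\ \mathbf{not}\,c_1,\dots,\mathbf{not}\,c_n .$$
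From now on we omit the symbol $\mathbf K$. For a rule $r$ as above, let $hd(r)=a$, $bd^+(r)=\{b_1,\dots,b_m\}$ and $bd^-(r)=\{c_1,\dots,c_n\}$. The set of atoms occurring in $\mathcal P$ is denoted by $\mathsf{KA}$, and $\mathsf{OB}_{\mathcal O,S}$ is the first-order theory $\mathcal O\cup S$. For $X,S\subseteq\mathsf{KA}$, let
$$\mathcal T(X,S)=\{a\in\mathsf{KA}\mid \mathsf{OB}_{\mathcal O,X}\models a\}\ \cup\ \{hd(r)\mid r\in\mathcal P,\ bd^+(r)\subseteq X,\ bd^-(r)\cap S=\emptyset\},$$
and let $\Gamma(S)=\mathit{lfp}(\mathcal T(\cdot,S))$.

The richer approximator $\Psi$ of Liu and You (2022) is defined as follows. An atom $a$ is *blocked* by $T$ if

1. $\mathsf{OB}_{\mathcal O,T}\models\neg a$, or
2. some rule $r$ has $bd^-(r)=\emptyset$, $a\in bd^+(r)$, $bd^+(r)\setminus\{a\}\subseteq T$ and $\mathsf{OB}_{\mathcal O,T}\models\neg hd(r)$.

Then $\Psi(T,P)_1=\mathcal T(T,P)$, and $\Psi(T,P)_2$ is $\mathcal T(P,T)$ computed without the rules whose heads are blocked by $T$. Using only condition 1 gives the approximator $\Phi$, which represents the construction of Knorr et al. (2011).

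We identify a three-valued MKNF model with the partition $(T,P)$ that it induces, where $T$ contains the true and $P$ the true or undefined atoms of $\mathsf{KA}$. The knowledge order on models then becomes $\le_p$. The *well-founded MKNF model* is the $\le_p$-least three-valued MKNF model, if there is one. We need the semantics only through the following characterization.

**Theorem 3** (Liu and You 2022, Theorem 5). *The three-valued MKNF models of $\mathcal K$ are the pairs $(T,P)$ such that $T\subseteq P$, $T=\Gamma(P)$, $P=\Gamma(T)$, and $\mathsf{OB}_{\mathcal O,P}$ is satisfiable.*

The original statement speaks of the consistent stable fixpoints of $\Phi$ for which $\mathsf{OB}_{\mathcal O,\Gamma(T)}$ is satisfiable. The two forms agree: in either one, $\Gamma(T)$ contains $T$ and is satisfiable with $\mathcal O$, so condition 1 blocks no atom of $\Gamma(T)$. Below, a *model* of a knowledge base is a three-valued MKNF model.

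### 3.2 Guarded programs

**Definition 1.** A *program* $\Pi=(\mathcal O,\mathcal P)$ consists of a finite set $\mathcal O$ of Horn clauses and a finite set $\mathcal P$ of nondisjunctive rules, all without function symbols, constants or equality. Every variable of a clause occurs in its body. Every rule is *DL-safe*: each of its variables occurs in a positive body atom whose predicate is not in $\mathcal O$.

The clauses with head $\bot$ are the *denials*. The other clauses and the rules of $\mathcal P$ are together the *derivation rules*. The program is *guarded* if, for the head and for each negated atom of every derivation rule, the variables of that atom (if any) occur together in one positive body atom.

Different atoms of a rule may have different guards, and denials need none. Theorem 3 depends on the ontology only through satisfiability and entailment of ground atoms. For frontier-guarded existential rules with denials, both are computed by frontier-guarded Datalog programs (Bárány et al. 2018, Section 5). Such ontologies, including the usual translations of $\text{DL-Lite}_{\mathcal R}$ and $\mathcal{ELHI}_\bot$, can therefore be replaced by guarded Horn clauses.

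The *data predicates* of $\Pi$ are those of its predicates that occur neither in $\mathcal O$ nor in a rule head. A *database* $D$ is a finite nonempty set of ground atoms over the data predicates, called *facts*. Assertions about other predicates can be supplied through copying rules. The knowledge base $\Pi(D)$ consists of $\mathcal O$, the facts of $D$ as rules with empty bodies, and the instances of $\mathcal P$ over the set $dom(D)$ of constants of $D$.

**Definition 2.** A program $\Pi$ is *well-defined* if, for every database $D$ such that $\Pi(D)$ has a model, $\Pi(D)$ has a well-founded MKNF model.

**Example 1.** Let $\mathcal O=\{\forall x\,\neg\mathit{Fail}(x)\}$, and let $\mathcal P$ consist of
$$\begin{aligned}
\mathit{In}(x)&\leftarrow \mathit{Node}(x),\ \mathbf{not}\,\mathit{Out}(x).\\
\mathit{Out}(x)&\leftarrow \mathit{Node}(x),\ \mathbf{not}\,\mathit{In}(x).\\
\mathit{Out}(y)&\leftarrow \mathit{Node}(x),\mathit{Node}(y),\mathit{Edge}(x,y),\ \mathbf{not}\,\mathit{In}(x).\\
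\mathit{Reach}(x)&\leftarrow \mathit{Node}(x),\mathit{In}(x).\\
\mathit{Reach}(y)&\leftarrow \mathit{Node}(x),\mathit{Node}(y),\mathit{Edge}(x,y),\mathit{Reach}(x).\\
\mathit{Fail}(x)&\leftarrow \mathit{Node}(x),\ \mathbf{not}\,\mathit{Reach}(x).
\end{aligned}$$
A database describes a directed graph. A model is determined by the sets $I\subseteq J$ of nodes at which $\mathit{In}$ is true and possibly true, respectively. By Theorem 3, the conditions are that both sets are closed under predecessors and that every node is reachable from $I$.

In a finite graph there is a least such $I$, namely the union of the *source components*, the strongly connected components with no entering edge. The greatest $J$ is the set of all nodes. Hence this guarded program is well-defined.

On a directed cycle, the well-founded MKNF model makes $\mathit{In}$ true everywhere. The least stable fixpoints of $\Phi$ and $\Psi$ leave $\mathit{In}$, $\mathit{Out}$ and $\mathit{Reach}$ undefined everywhere, and are not models.

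It is convenient to describe a model by a single set of atoms, using an operator that does not explode under inconsistency.

**Notation.** Fix $k\ge1$ that bounds the arities in $\Pi$ and the number of variables in each rule and clause. For a set $Y$ of constants, $At(Y)$ is the set of ground atoms over $Y$ and the predicates of $\Pi$. We abbreviate $At(dom(D))$ by $At(D)$. The constants of a ground atom or rule $e$ form the set $con(e)$.

For $S\subseteq At(D)$, let $\gamma_D(S)$ be the least set that contains $D$ and is closed under all ground instances $r$ of derivation rules with $bd^-(r)\cap S=\emptyset$. The operator $\gamma_D$ is antimonotone, so $\gamma_D^2$ is monotone. A *solution* of $D$ is a set $W$ that violates no denial and satisfies
$$\gamma_D(W)\subseteq W=\gamma_D^2(W).$$

**Lemma 3.1.** *The map $W\mapsto(\gamma_D(W)\cap\mathsf{KA},\,W\cap\mathsf{KA})$ is a bijection from the solutions of $D$ to the models of $\Pi(D)$, under which $\supseteq$ corresponds to $\le_p$. In particular, $\Pi(D)$ has a well-founded MKNF model iff $D$ has a greatest solution.*

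*Proof.* Note that $\gamma_D(S)$ depends only on $S\cap\mathsf{KA}$. Let $S\subseteq\mathsf{KA}$.

If $\gamma_D(S)$ violates no denial, it is a Herbrand model of $\mathcal O$. Then $\gamma_D(S)\cap\mathsf{KA}$ is closed under $\mathcal T(\cdot,S)$, so it contains $\Gamma(S)$, and $\mathsf{OB}_{\mathcal O,\Gamma(S)}$ is satisfiable.

Conversely, suppose $\mathsf{OB}_{\mathcal O,\Gamma(S)}$ is satisfiable, with least Herbrand model $H$. Then $H\cap\mathsf{KA}=\Gamma(S)$, so $H$ contains $D$ and is closed under the instances that define $\gamma_D(S)$. Hence $\gamma_D(S)\subseteq H$, and $\gamma_D(S)$ violates no denial. When these equivalent conditions hold, $\gamma_D(S)=H$ and $\gamma_D(S)\cap\mathsf{KA}=\Gamma(S)$.

By Theorem 3, each solution is therefore mapped to a model. Given a model $(T,P)$, put $W=\gamma_D(T)$. Then $W$ violates no denial and $W\cap\mathsf{KA}=P$. Also $\gamma_D(W)=\gamma_D(P)\subseteq W$ and $\gamma_D(W)\cap\mathsf{KA}=T$, so $\gamma_D^2(W)=W$. This gives the inverse map. Both maps respect the orders because $\gamma_D$ is antimonotone. ∎

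The proof also shows that $\gamma_D(W)$ is the set of all ground atoms true in the model given by $W$. The next lemma is where the lattice structure of stable fixpoints enters.

**Lemma 3.2.** *Suppose that*
$$\gamma_D(Z)\subseteq Z\subseteq\gamma_D^2(Z),\tag{1}$$
*and let $cl_D(Z)=\bigcup_{j\ge0}\gamma_D^{2j}(Z)$. Then $cl_D(Z)$ is the least set $Q$ with $Z\cup\gamma_D^2(Q)\subseteq Q$, and it is a solution iff it violates no denial. Every union of one or more solutions satisfies (1).*

*Proof.* By (1), the sets $\gamma_D^{2j}(Z)$ increase, so their union is a fixpoint of $\gamma_D^2$. By induction, each of them lies in every $Q$ as described. Moreover, $\gamma_D(cl_D(Z))\subseteq\gamma_D(Z)\subseteq cl_D(Z)$, so only the denials remain to be checked.

Now let $Z$ be a union of solutions and $W$ any one of them. Then $W=\gamma_D^2(W)\subseteq\gamma_D^2(Z)$ and $\gamma_D(Z)\subseteq\gamma_D(W)\subseteq W\subseteq Z$. ∎

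## 4 An Approximator with Lookahead

Throughout this section, a program $\Pi$ and a database $D$ are fixed. A subset of $dom(D)$ is *small* if it has at most $k$ elements. We first describe what a model can look like on a small set.

Each predicate gets four marked copies, with the marks $t$ (true), $\bar t$ (not true), $p$ (possibly true) and $\bar p$ (false). A *marking* is a set of marked ground atoms. To *mark* a set of atoms *by* a pair $(T,P)$ is to give each atom the mark $t$ or $\bar t$, according to whether it is in $T$, and the mark $p$ or $\bar p$, according to whether it is in $P$.

A *pattern* is an existentially closed conjunction of marked atoms with at most $k$ distinct terms, counting both variables and constants. Patterns are taken up to renaming of variables. For a marking $M$ and a set $Y$ of constants, $tp(M,Y)$ is the set of patterns that are true in $M$ and whose constants are in $Y$. The *violations* are the patterns
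$$bd^+(r)^t\wedge bd^-(r)^{\bar p}\wedge hd(r)^{\bar t}\qquad\text{and}\qquad bd^+(r)^p\wedge bd^-(r)^{\bar t}\wedge hd(r)^{\bar p}$$
for the derivation rules $r$ of $\Pi$, together with the bodies of the denials marked with $p$. They contain no constants. A marking is *clean* if no violation is true in it.

**Definition 3.** A *view* over a small set $Y$ is a tuple $v=(Y,v^t,v^p,\theta)$ such that

- $D\cap At(Y)\subseteq v^t\subseteq v^p\subseteq At(Y)$, and
- $\theta=tp(M,Y)$ for some clean marking $M$ that contains $At(Y)$ marked by $(v^t,v^p)$.

We call $M$ a *witness* of $v$. For $X\subseteq Y$, the *restriction* $v|X$ keeps the atoms and patterns whose constants are in $X$. It is a view with the same witness, and we say that $v$ *extends* it.

Outside $Y$, a witness need not resemble $D$. It can be cut down to the marked atoms over $Y$ and one match for each pattern in $\theta$, so its size is bounded in terms of $\Pi$ alone. For fixed $\Pi$, there are thus boundedly many views over each small set, and they can be listed effectively.

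Let $F$ be a set of views. A *claim* of $F$ is a triple $(v,b,s)$ where $s\in\{t,p\}$, $v\in F$ is a view over $con(b)$, and $b\in v^s$. Write $t^*=p$ and $p^*=t$. The *founded* claims are defined inductively. A claim $(v,b,s)$ is founded if $b\in D$, or if there are a ground instance $r$ of a derivation rule with head $b$ and a view $w\in F$ over $con(r)$ such that

- $w$ extends $v$,
- $bd^-(r)\cap w^{s^*}=\emptyset$, and
- $(w|con(c),c,s)$ is a founded claim for every $c\in bd^+(r)$.

**Definition 4.** A set $F$ of views is *viable* if

- (V1) it is closed under restriction,
- (V2) every $v\in F$ over $Y$ has an extension in $F$ over every small $Y'\supseteq Y$, and
- (V3) every claim of $F$ is founded.

Intuitively, (V1) and (V2) express local consistency, while (V3) excludes unfounded sets. A nonempty viable set contains a view over every small set.

**Definition 5.** Let $T,Z\subseteq At(D)$ and $a\in At(D)$. The *probe* $(T,Z,a)$ *succeeds* if there is a nonempty viable set in which every view $v$, over whichever set $Y$, satisfies
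$$T\cap At(Y)\subseteq v^t\qquad\text{and}\qquad\{a\}\cap At(Y)\subseteq v^p\subseteq Z.\tag{2}$$
We let $\mathit{Look}_D(T)$ be the greatest fixpoint of the monotone operator
$$Z\mapsto\{a\mid\text{the probe }(T,Z,a)\text{ succeeds}\}.$$

**Lemma 4.1.** *The operator $\mathit{Look}_D$ is antimonotone and, for fixed $\Pi$, computable in time polynomial in the size of $D$. If $W$ is a solution and $T\subseteq\gamma_D(W)$, then $W\subseteq \mathit{Look}_D(T)$.*

*Proof.* Enlarging $T$ strengthens (2), which gives antimonotonicity.

To evaluate a probe, start with all views that satisfy (2). Repeatedly delete a view that violates (V1) or (V2) or has an unfounded claim. No member of a viable subset is ever deleted, and the final set is viable. So the probe succeeds iff that set is nonempty. With $n=|dom(D)|$, there are $O(n^k)$ views, claims and ground instances, and the greatest fixpoint needs $O(n^{2k})$ probes. The total time is polynomial.

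Given $W$, let $M$ be $At(D)$ marked by $(\gamma_D(W),W)$. It is clean because $W$ is a solution. For each small $Y$, it witnesses the view
$$v_Y=\big(Y,\ \gamma_D(W)\cap At(Y),\ W\cap At(Y),\ tp(M,Y)\big).$$
These views satisfy (V1) and (V2). Their claims with $s=t$ are founded by induction on the derivation of $\gamma_D(W)$, and those with $s=p$ by induction on the derivation of $W=\gamma_D(\gamma_D(W))$. Thus the probe $(T,W,a)$ succeeds for every $a\in W$. So $W$ is a post-fixpoint of the operator in Definition 5 and lies below its greatest fixpoint. ∎

**Definition 6.** The operator $\Lambda_D$ on pairs of subsets of $\mathsf{KA}$, for the knowledge base $\Pi(D)$, is
$$\Lambda_D(T,P)=\big(\Psi(T,P)_1,\ \ \Psi(T,P)_2\cap \mathit{Look}_D(T)\big).$$

**Proposition 1.** *The operator $\Lambda_D$ is an approximator that is at least as precise as $\Psi$, and every model of $\Pi(D)$ is one of its stable fixpoints. For fixed $\Pi$, its least stable fixpoint is computable in polynomial time.*

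*Proof.* The operator is $\le_p$-monotone, since $\Psi$ is and $\mathit{Look}_D$ is antimonotone. We have $\Lambda_D(I,I)_2\subseteq\mathcal T(I,I)=\Lambda_D(I,I)_1$, so this pair is exact whenever it is consistent. The comparison with $\Psi$ is immediate. The time bound follows from Lemma 4.1, as reasoning with a fixed set of Horn clauses is polynomial.

Let $(T,P)$ be a model. Then $\mathit{lfp}(\Lambda_D(\cdot,P)_1)=\Gamma(P)=T$. By Lemmas 3.1 and 4.1, $P\subseteq\mathit{Look}_D(T)$. No atom of $P$ is blocked by $T$: either blocking condition would give some $b\in P$ with $\mathsf{OB}_{\mathcal O,T}\models\neg b$, although $T\subseteq P$ and $\mathsf{OB}_{\mathcal O,P}$ is satisfiable. Hence $\Lambda_D(T,X)_2=\mathcal T(X,T)\subseteq P$ for all $X\subseteq P$, and so $\mathit{lfp}(\Lambda_D(T,\cdot)_2)=\Gamma(T)=P$. ∎

**Example 2.** Take the program of Example 1 on a directed cycle, and suppose that a probe for $\mathit{Out}(c)$ succeeds. By (V3), $\mathit{In}(c)$ is true in no view of the viable set. Since witnesses are clean, (V1) and (V2) then force $\mathit{Out}(c')$ to be possibly true in every view containing the successor $c'$ of $c$. Continuing around the cycle, we find that $\mathit{In}$ is nowhere true.

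By (V3) again, $\mathit{Reach}$ is nowhere true. So $\mathit{Fail}$ is possibly true, which no view allows. All probes for $\mathit{Out}$ therefore fail, and $\Lambda_D$ computes the well-founded MKNF model.

## 5 Completeness for Well-Defined Guarded Programs

Guardedness has not been used so far. We now show that, under this assumption, the success in Example 2 is a general fact.

**Theorem 4.** *For a guarded program $\Pi$, the following are equivalent.*

1. *$\Pi$ is well-defined.*
2. *For every database $D$, the least stable fixpoint of $\Lambda_D$ is the well-founded MKNF model of $\Pi(D)$ if $\Pi(D)$ has a model, and is inconsistent otherwise.*

Thus, for a well-defined guarded program, a consistent least stable fixpoint needs no further satisfiability test. The proof requires three lemmas. In the rest of this section, $\Pi$ is guarded.

### 5.1 Covers

**Definition 7.** A *cover* of $D$ consists of a database $E$, a map $h:dom(E)\to dom(D)$, and a nonempty family of subsets of $dom(E)$, called *bags*, that is closed under subsets. An atom is *local* if its constants form a bag. We require the following.

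- (C1) The map $h$ is injective on each bag, and $E$ is the set of local atoms $b$ with $h(b)\in D$.
- (C2) For every bag $X$ and every small $Y\supseteq h(X)$, there is a bag $X'\supseteq X$ with $h(X')=Y$.

For $S\subseteq At(D)$, we write $S^h$ for the set of local atoms $b$ with $h(b)\in S$.

Guardedness will be used through the following observation.

> (G) If all positive body atoms of a ground instance of a derivation rule are local, then so are its head and its negated atoms.

The instance as a whole need not lie in one bag.

**Lemma 5.1.** *Let $E$ be a cover of $D$, and let $S,S'\subseteq At(D)$.*

1. *$S\subseteq S'$ iff $S^h\subseteq (S')^h$.*
2. *If $S$ violates a denial, then so does $S^h$.*
3. *$\gamma_E(S^h)=\gamma_D(S)^h$.*

*Proof.* By (C2) with $X=\emptyset$, every small set is the bijective image of a bag. This gives the first two statements.

The set $\gamma_D(S)^h$ contains $E$. Let $r$ be an instance with $bd^+(r)\subseteq\gamma_D(S)^h$ and $bd^-(r)\cap S^h=\emptyset$. By (G), its negated atoms are local, so their images are outside $S$. The instance $h(r)$ therefore gives $h(hd(r))\in\gamma_D(S)$. As $hd(r)$ is local, it belongs to $\gamma_D(S)^h$. Hence $\gamma_E(S^h)\subseteq\gamma_D(S)^h$.

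For the converse, let $b$ be local with $h(b)\in\gamma_D(S)$, and use induction on the derivation of $h(b)$. If $h(b)\in D$, then $b\in E$. Otherwise, let $r$ be the instance that derives $h(b)$. Extend $con(b)$ to a bag $X'$ with $h(X')=con(r)$, and pull $r$ back along this bijection. The resulting instance has head $b$ and no negated atom in $S^h$. Its positive body is in $\gamma_E(S^h)$ by the induction hypothesis. ∎

### 5.2 From viable sets to models

We shall glue witnesses of views together. The patterns stored in the views ensure that this creates no violation.

**Lemma 5.2.** *Let $M$ and $M'$ be markings whose common constants lie in $X$, and suppose $tp(M,X)=tp(M',X)$. Let $U$ be a set of constants such that every member of $U$ occurring in $M'$ is in $X$. Then $tp(M\cup M',U)=tp(M,U)$.*

*Proof.* Let a pattern $q$ with constants in $U$ be true in $M\cup M'$ under a substitution $g$. Let $q_1$ consist of its atoms that $g$ maps into $M$, and $q_2$ of the others. In $q_2$, replace each variable whose value is in $X$ by that value. The result is a pattern in $tp(M',X)$, so it also has a match in $M$.

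The remaining variables of $q_2$ have $g$-values that occur in $M'$ and are not in $X$. These values do not occur in $M$, so these variables do not occur in $q_1$. Changing $g$ on them according to the new match makes all of $q$ true in $M$. ∎

The next lemma realizes several viable sets over one and the same finite database.

**Lemma 5.3.** *Let $F_1,\dots,F_m$ be nonempty viable sets, where $m\ge1$. Then there are a cover $E$ of $D$ and solutions $W_1,\dots,W_m$ of $E$ with the following property. For each $i$ and each bag $X$, some $v\in F_i$ over $h(X)$ satisfies $h(W_i\cap At(X))=v^p$.*

*Proof.* A *joint view* over $Y$ is a tuple $\mathbf v=(v_1,\dots,v_m)$ of views $v_i\in F_i$ over $Y$. Restrictions are taken componentwise. Fix a joint view $\mathbf o$ over $\emptyset$ and a linear order on $dom(D)$. Take a variable $x_d$ for each $d\in dom(D)$, and let $\bar x_Y$ list the variables $x_d$ with $d\in Y$ in this order.

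*Step 1: a guarded theory.* The signature has a predicate $B_{\mathbf v}$ of arity $|Y|$ for each joint view $\mathbf v$ over $Y$, and $m$ disjoint copies of the marked predicates. Let $\varphi$ be the conjunction of the universal closures of the following formulas.

- (a) $B_{\mathbf o}$.
- (b) Whenever $\mathbf w$ over $Y'$ extends $\mathbf v$ over $Y$,
$$B_{\mathbf w}(\bar x_{Y'})\to B_{\mathbf v}(\bar x_Y)\qquad\text{and}\qquad B_{\mathbf v}(\bar x_Y)\to\exists\bar x_{Y'\setminus Y}\,B_{\mathbf w}(\bar x_{Y'}).$$
- (c) $B_{\mathbf v}(\bar x_Y)\to\beta$, for each $i$ and each atom $\beta$ of $At(Y)$ marked by $(v_i^t,v_i^p)$. Here $\beta$ is written in the $i$th copy, with $x_d$ in place of each $d$.

This sentence is in the guarded fragment. Let $q$ be the UCQ with the following disjuncts.

- (d) $\exists\bar x\,(B_{\mathbf v}(\bar x)\wedge B_{\mathbf v'}(\bar x))$, for distinct joint views over sets of equal size.
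- (e) The violations, written in each of the $m$ copies.

*Step 2: $\varphi\wedge\neg q$ has a model.* We build an infinite tree. Each node $u$ has a set $X_u$ of elements, mapped bijectively by $h$ onto a small set, and a joint view $\mathbf v_u$ over $h(X_u)$. The root has the empty set and $\mathbf o$.

For each node $u$, each $X\subseteq X_u$, and each joint view $\mathbf w$ over some $Y'$ that extends $\mathbf v_u|h(X)$, add a child with joint view $\mathbf w$. Its set consists of $X$ and one fresh element for each member of $Y'\setminus h(X)$.

For every node $u$ and every $X\subseteq X_u$, put the elements of $X$, ordered by their $h$-values, into $B_{\mathbf v_u|h(X)}$. Add exactly the marked atoms required by (c). The resulting structure satisfies $\varphi$.

The nodes whose sets contain a given $X$ form a connected subtree, and adjacent nodes agree on their common elements. So each tuple belongs to at most one $B_{\mathbf v}$, and the disjuncts (d) are false.

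For (e), fix $i$. For each node $u$, choose a witness $M_u$ of the $i$th component of $\mathbf v_u$. Rename its constants so that $h(X_u)$ becomes $X_u$ and all others are fresh. List the nodes so that parents precede children, and let $N_j$ be the union of the first $j$ witnesses. We claim that
$$tp(N_j,X_u)=tp(M_u,X_u)\qquad\text{for each of the first $j$ nodes }u.$$
This is trivial for $j=1$. Let $u'$ be the next node, $u$ its parent, and $X=X_u\cap X_{u'}$. The common constants of $N_j$ and $M_{u'}$ lie in $X$, and
$$tp(N_j,X)=tp(M_u,X)=tp(M_{u'},X).$$
Lemma 5.2 gives the claim for the earlier nodes. With the two markings exchanged, it gives the claim for $u'$.

At the root, the claim says that $N_j$ satisfies the same constant-free patterns as a clean marking. So every $N_j$ is clean, and hence so is their union. This union contains all marked atoms of the $i$th copy. The disjuncts (e) are therefore false.

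*Step 3: the cover.* By Theorem 1, $\varphi\wedge\neg q$ has a finite model, in which we work from now on. The bags are the sets of entries of the tuples in the relations $B_{\mathbf v}$. By (a) and (b), they form a nonempty family closed under subsets.

By (b) and (d), each element $e$ of a bag satisfies exactly one unary predicate $B_{\mathbf v}$. If this $\mathbf v$ is over $\{d\}$, put $h(e)=d$. By (b), $h$ maps each tuple of $B_{\mathbf w}$, for $\mathbf w$ over $Y$, to the ordered list of $Y$. So $h$ is injective on bags. By (b) and (d), each bag $X$ carries a unique joint view $\mathbf v^X$, and these joint views agree under restriction.

Define $E$ by (C1). Condition (C2) follows from (b), after applying (V2) in each component. By (C2), $E$ is nonempty and every element of a bag occurs in it. Thus $E$ is a cover.

*Step 4: the solutions.* Fix $i$, and let $v^X$ be the $i$th component of $\mathbf v^X$. For $s\in\{t,p\}$, let $H^s$ be the set of local atoms $b$ with $h(b)\in (v^{con(b)})^s$. Then $E\subseteq H^t\subseteq H^p$.

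By (c) and (e), the local atoms marked by $(H^t,H^p)$ form a clean marking. So $H^p$ violates no denial. Consider an instance $r$ with $bd^+(r)\subseteq H^s$ and $bd^-(r)\cap H^{s^*}=\emptyset$. By (G), all its atoms are local and hence marked. Cleanness gives $hd(r)\in H^s$. Therefore $\gamma_E(H^{s^*})\subseteq H^s$.

Conversely, let $b\in H^s$ and $X=con(b)$. The claim $(v^X,h(b),s)$ is founded in $F_i$. We show $b\in\gamma_E(H^{s^*})$ by induction on the stage at which it becomes founded. If $h(b)\in D$, then $b\in E$. Otherwise, the claim is founded by an instance $r$ and a view $w$.

By (V2) in the other components, $w$ is the $i$th component of a joint view that extends $\mathbf v^X$. By (b), some bag $X'\supseteq X$ carries that joint view. Pull $r$ back to $X'$. The resulting instance has head $b$ and no negated atom in $H^{s^*}$. Its positive body atoms are in $H^s$ and their claims were founded earlier, so they belong to $\gamma_E(H^{s^*})$. Hence so does $b$.

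We have shown that $H^t=\gamma_E(H^p)$ and $H^p=\gamma_E(H^t)$. So $W_i=H^p$ is a solution of $E$, and it has the stated property by construction. ∎

### 5.3 Computing the well-founded MKNF model

*Proof of Theorem 4.* ($2\Rightarrow1$) This is immediate.

($1\Rightarrow2$) Let $Z=\mathit{Look}_D(\emptyset)$. By Lemma 4.1, $Z$ contains every solution of $D$ and every set $\mathit{Look}_D(T)$.

Suppose $Z=\emptyset$. A solution would contain the nonempty set $D$, so there is none. In every stable fixpoint of $\Lambda_D$, the first component contains $D$ and the second is empty. The least stable fixpoint is thus inconsistent, as required.

Now suppose $Z\neq\emptyset$. We show that $Z$ is a solution. For each $a\in Z$, choose a viable set $F_a$ that makes the probe $(\emptyset,Z,a)$ succeed. Lemma 5.3 gives a cover $E$ and solutions $W_a$ of $E$. By (2), we have $\{a\}^h\subseteq W_a\subseteq Z^h$, and so
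$$\bigcup_{a\in Z}W_a=Z^h .$$
By Lemma 3.2, $Z^h$ satisfies (1) for $E$. By Lemma 5.1, $Z$ then satisfies (1) for $D$, and
$$cl_D(Z)^h=cl_E(Z^h).$$

Since $\Pi$ is well-defined and $E$ has a solution, $E$ has a greatest solution $W$. It contains every $W_a$, hence $Z^h$, and hence $cl_E(Z^h)$. So $cl_D(Z)^h$ violates no denial, and by Lemma 5.1 neither does $cl_D(Z)$. By Lemma 3.2, $cl_D(Z)$ is a solution of $D$. As every solution is contained in $Z$, it follows that $Z=cl_D(Z)$ is the greatest solution.

By Lemma 3.1, $\Pi(D)$ has a well-founded MKNF model $(T_0,P_0)$, with $P_0=Z\cap\mathsf{KA}$. Let $(T,P)$ be the least stable fixpoint of $\Lambda_D$. Proposition 1 gives $P_0\subseteq P$. On the other hand, $P\subseteq\mathit{Look}_D(T)\cap\mathsf{KA}\subseteq P_0$. Hence $P=P_0$ and $T=\Gamma(P)=T_0$. ∎

Note that the proof uses well-definedness only for covers of $D$. A consequence of the theorem is that the ordinary alternating fixpoint suffices after a rewriting that does not depend on the data.

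**Corollary 1.** *From a well-defined guarded program $\Pi$ one can construct a normal logic program whose ordinary well-founded model, on every database $D$, tells whether $\Pi(D)$ has a model and, if so, gives the true and the possibly true atoms of its well-founded MKNF model.*

*Proof.* A view is determined by a tuple of at most $k$ constants and one of finitely many shapes, so a set of views is a finite list of relations. Foundedness is a least fixpoint. The largest viable set satisfying (2) is a greatest fixpoint around it, with the probed atom as a parameter. The set $Z=\mathit{Look}_D(\emptyset)$ is a greatest fixpoint around that.

Thus $Z$, $\gamma_D(Z)$ and the condition $Z\ne\emptyset$ are definable in least fixpoint logic. On finite databases, every query of that logic translates effectively into a normal program under the well-founded semantics (Van Gelder 1993; Abiteboul et al. 1995, Chapter 15). ∎

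One might expect the rewriting to be guarded again, as in definability theorems of Beth's kind. This is impossible in general, although the target program may use recursion through negation.

**Proposition 2.** *No guarded program with an empty ontology has a predicate that is true, in its well-founded model on every finite directed graph, exactly at the nodes of the source components. Hence the well-defined program of Example 1 has no guarded rewriting as in Corollary 1.*

*Proof.* Consider a guarded program with an empty ontology, with its bound $k$, and let $n>\max(k,2)$. Let $C$ be the directed cycle on $\mathbb Z_n$. Let $C'$ have the nodes $\mathbb Z_n\times\{0,1\}$ and the edges $(i,\ell)\to(i+1,\ell')$ for $\ell\le\ell'$. Its only source component is layer $0$. Let $g:C'\to C$ be the projection.

Call an atom *covered* if its constants occur together in a fact. All derivable atoms are covered. Let $S^g$ be the set of covered atoms of $C'$ whose image is in $S$. We claim that $\gamma_{C'}(S^g)=\gamma_C(S)^g$. The inclusion from left to right follows as in Lemma 5.1, with covered atoms in place of local ones.

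For the other inclusion, let $b$ be covered. If $g(b)$ is a fact, so is $b$. Otherwise, let the instance $r$ derive $g(b)$. It omits a node of $C$, and the other nodes form a path. Lift this path to $C'$ through the constants of $b$, changing layer only if those constants form an edge between the layers. The lift preserves covered atoms, so it turns $r$ into an instance with head $b$ to which the induction of Lemma 5.1 applies.

It follows that $\gamma_{C'}^{2j}(\emptyset)=\gamma_C^{2j}(\emptyset)^g$ for all $j$. Hence the same unary predicates are true at $(i,0)$ and at $(i,1)$ in the well-founded model. ∎

## 6 A Decidable Dichotomy

Well-definedness quantifies over all finite databases. For guarded programs it can nevertheless be checked from the program alone.

**Theorem 5.** *It is decidable whether a guarded program is well-defined.*

*Proof.* A nonempty finite poset has a greatest element iff every two elements have an upper bound. By Lemmas 3.1 and 3.2, $\Pi$ therefore fails to be well-defined iff some database $D$ has solutions $W_1,W_2$ such that $cl_D(W_1\cup W_2)$ violates a denial. We express this in GNFP, using the data predicates and two further copies of all predicates for $W_1$ and $W_2$.

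By guardedness and induction, every atom of $\gamma_D(S)$ is covered by a fact of $D$. The same holds for every negated atom of an instance whose positive body is in $\gamma_D(S)$. Write the definition of $\gamma_D(S)$ as a simultaneous least fixpoint, with one relation variable per predicate. We may restrict its tuples and all its negated atoms to covered tuples without changing its meaning.

Being covered is a disjunction of existentially quantified data atoms, after a case distinction on equalities. These atoms provide the required guards. The fixpoint has no first-order parameters, and the usual replacement of simultaneous by nested fixpoints yields GNFP formulas in which $S$ occurs only negatively.

Substitution now defines $\gamma_D^2(Q)$ by formulas positive in $Q$. Hence the least fixpoint of
$$Q\mapsto W_1\cup W_2\cup\gamma_D^2(Q)$$
is definable over covered tuples. For solutions $W_1,W_2$, it equals $cl_D(W_1\cup W_2)$.

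Take the sentence saying that $D$ is nonempty, that each $W_i$ violates no denial and satisfies $\gamma_D(W_i)\subseteq W_i=\gamma_D^2(W_i)$, and that this least fixpoint violates a denial. Each inclusion is expressed by a negation guarded by a data atom or an atom of $W_i$. The sentence has a finite model iff $\Pi$ is not well-defined, so Theorem 2 applies. ∎

Could a program without well-founded MKNF models still be tractable by other means? For connected programs and unions of conjunctive queries, the answer is no, unless P = NP.

A program is *connected* if it has no nullary predicates and the positive body atoms of each rule and clause are connected through shared variables. We say that $\Pi(D)$ *entails* a UCQ $q$ if, in every model, $q$ has a match among the true ground atoms over $dom(D)$. Equivalently, $\gamma_D(W)\models q$ for every solution $W$. Here queries and databases may also use predicates that do not occur in $\Pi$. Facts over such predicates are true in every model and have no other effect.

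**Theorem 6.** *Let $\Pi$ be a connected guarded program.*

1. *If $\Pi$ is well-defined, then entailment of every UCQ has polynomial data complexity.*
2. *Otherwise, there is a UCQ whose entailment is coNP-complete in data complexity.*

*It is decidable which case holds.*

*Proof.* In the first case, compute the least stable fixpoint of $\Lambda_D$. By Theorem 4, if it is inconsistent, there is no model and $q$ is entailed. Otherwise, evaluate $q$ on the true atoms of the well-founded MKNF model, which are true in every model.

In the second case, membership in coNP follows by guessing a solution. For hardness, let $D$ have a solution but no greatest one. Call the sets $\gamma_D(W)$, for solutions $W$, the *true sets*. None of them is least, because $\gamma_D(W)\subseteq\gamma_D(W')$ implies $W\supseteq W'$. So each contains an atom outside their intersection.

Choose a minimal set $\{a_1,\dots,a_j\}$ of atoms outside this intersection that meets every true set. Then $j\ge2$. By minimality, each $a_i$ is the only one of these atoms in some true set.

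Given a 3-CNF formula $\psi$, take a disjoint copy $D_x$ of $D$ for each variable $x$. Since $\Pi$ is connected, every instance used in a derivation or in a violated denial lies in one copy. So the solutions of the union are exactly the unions of one solution of each copy.

Say that the copy of $a_1$ in $D_x$ *refutes* the literal $\neg x$, and that the copies of $a_2,\dots,a_j$ refute $x$. For each clause of $\psi$ and all atoms $R_1(\bar c_1),R_2(\bar c_2),R_3(\bar c_3)$ that refute its three literals, add a fact $C_{R_1R_2R_3}(\bar c_1,\bar c_2,\bar c_3)$ with a new predicate. Let $q$ be the disjunction, over all triples of predicates of $a_1,\dots,a_j$, of
$$\exists\bar x\bar y\bar z\,\big(C_{R_1R_2R_3}(\bar x,\bar y,\bar z)\wedge R_1(\bar x)\wedge R_2(\bar y)\wedge R_3(\bar z)\big).$$
This query does not depend on $\psi$.

Suppose an assignment satisfies $\psi$. In $D_x$, choose a true set that contains only $a_1$ from the list if $x$ is true, and only $a_2$ if $x$ is false. No true literal is refuted by a true atom, so $q$ fails in this model.

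Conversely, given a model, make $x$ true iff the copy of $a_1$ in $D_x$ is true. Then every false literal is refuted by a true atom. If $\psi$ is unsatisfiable, some clause is false, and $q$ holds. Thus $q$ is entailed iff $\psi$ is unsatisfiable.

The last statement is Theorem 5. ∎

Finally, we show that guards are essential. Recall that UP is the class of languages accepted by nondeterministic polynomial-time machines with at most one accepting run on each input. If P = UP, then integers can be factored in polynomial time.

**Theorem 7.** *For every $L\in\mathrm{UP}$ there is a connected well-defined program $\Pi_L$, guarded except for one transitivity clause in its ontology, such that $L$ reduces in polynomial time to the question whether $\Pi_L(D)$ has a model.*

*Proof.* Let $\mathcal M$ be an unambiguous one-tape machine for $L$ with at most two transitions per configuration. The data predicates are a binary predicate $\mathit{Lt}$ and a unary predicate for each input symbol. From $\mathit{Lt}(x,y)$, rules derive $V(x)$, $V(y)$, $\mathit{Same}(x,y)$ and $\mathit{Same}(y,x)$. The ontology says that $\mathit{Same}$ is transitive, that $\mathit{Fail}$ is empty, and that $G$ and $G'$ are disjoint.

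Then $\mathit{Same}(x,y)$ holds exactly when $x$ and $y$ lie in the same connected component of $\mathit{Lt}$. Any rule over unary and binary predicates becomes guarded, connected and DL-safe if we add $\mathit{Same}(x,y)$ and $V(x)$ to its body for all its variables $x,y$. It is then evaluated within each component. We treat all remaining rules in this way.

The rules $G(x)\leftarrow\mathbf{not}\,G'(x)$ and $G'(x)\leftarrow\mathbf{not}\,G(x)$ choose a subset $G$ of each component. The disjointness clause makes this choice two-valued. Stratified rules on top of it derive $\mathit{Fail}$ unless the following conditions hold.

- $\mathit{Lt}$ is a strict linear order on the component, and the unary data spell an input word on an initial segment.
- On that word, taking its second transition at step $i$ exactly when the $i$th element is in $G$, the machine $\mathcal M$ accepts in fewer steps than the component has elements.
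- $G$ contains no step at which $\mathcal M$ has halted or has no choice.

This is the usual simulation of a machine on an ordered database. It needs only unary and binary predicates, the latter indexed by time and tape cell. Equality is defined by $\mathit{Eq}(x,x)\leftarrow V(x)$.

A model thus amounts to an accepting run for each component. There is at most one model, so $\Pi_L$ is well-defined. To reduce $L$, write the input word on a linear order longer than both the word and the running time of $\mathcal M$. ∎

Models can be verified in polynomial time. Hence a polynomial algorithm that finds the well-founded MKNF model of $\Pi_L(D)$ whenever it exists would decide $L$. Unless P = UP, Theorem 4 does not extend to these programs for any polynomial approximator.

## 7 Summary, Related Work and Remarks

We have shown that, for guarded programs over Horn ontologies, the only obstacle to computing the well-founded MKNF semantics in polynomial time is that it may be undefined on some consistent input. Whether this happens is decidable. When it does not, a single approximator suffices, and when it does, query answering for a connected program is intractable.

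The closest earlier work is that of Liu and You (2022), whose generalized AFT, characterization of models and operator $\Psi$ we use, and its continuation by Killen and You (2023). Their operators apply to arbitrary ontologies through entailment tests and enlarge the class of knowledge bases that can be handled. Our operator needs the clauses of the ontology and the nonground rules. In return, it succeeds on every guarded program for which success on all databases is possible. For a program that is not well-defined it remains sound, but we do not claim that it finds every well-founded MKNF model that happens to exist.

Several ingredients come from elsewhere. Probing is the lookahead of Simons et al. (2002), known in constraint satisfaction as singleton consistency (Debruyne and Bessière 1997). Conditions (V1) and (V2) are those of the existential pebble game (Kolaitis and Vardi 2000). Recording small patterns so that structures can be glued without creating a forbidden one goes back to Cherlin et al. (1999). Stratified programs with guarded negation were studied by Bárány et al. (2012).

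The hardness half of Theorem 6 adapts the argument from a failed disjunction property that Lutz and Wolter (2012) use for monotonic ontologies; see also Hernich et al. (2020). Theorem 7 follows the connection between implicit definability and unambiguous computation found by Kolaitis (1990).

Theorem 4 resembles the Beth theorems for guarded logics (Hoogland et al. 1999; Bárány et al. 2018), which turn a uniquely determined relation into an explicit definition in the same logic. Here there may be exponentially many models, and only the existence of a least one is assumed. The assumption also concerns finite databases only: the program of Example 1 has no least model on a path that is infinite backwards. Proposition 2 shows that a guarded definition need not exist.

Some questions remain. The degree of our polynomial grows with $k$, and the number of views per small set is large, so a practical version would have to generate views on demand. We do not know whether a dichotomy holds for guarded programs that are not connected. For non-Horn guarded ontologies, it is open whether well-definedness implies that the well-founded MKNF model can be computed in polynomial time with an oracle for the ontology.
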